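# The Price of Coarsening: Encoder Dimension in Multi-scale Neighborhood Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

GIANT (Chien et al., 2022) learns node features by training a text encoder to predict graph neighborhoods. For scalability, it arranges the nodes in a label tree and predicts whether each cluster contains a neighbor. We show that these coarse tasks can require polynomially more encoder dimensions than the original task, however the clusters are chosen. We consider linear prediction heads and trees whose depth times branching factor is at most $\log^2 n$, where $n$ is the number of nodes.

Fix $k\ge2$. In every $k$-degenerate graph, neighborhoods can be predicted exactly in dimension $O(k^2)$. For the multi-scale task with the best tree, the worst-case dimension is $n^{(k-1)/(2k-1)}$ up to logarithmic factors. The same exponent arises in random graphs whose nodes carry $k$ keywords and are adjacent when they share one, although link prediction solves these graphs in dimension $O(\log n)$. If their degree is superlogarithmic and polynomially smaller than $n^{(k-1)/(2k-1)}$, the required dimension is proportional to the degree, which is the largest order possible. The lower bounds come from a trade-off between dimension, recall and classifier evaluations that holds for trees of any shape. All results concern the pre-training task, not downstream accuracy.

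## 1 Introduction

Graph neural networks usually receive node features that were extracted from raw text without using the graph. GIANT (Chien et al., 2022) instead fine-tunes a language model to predict the neighbors of each node from its text. This is an extreme multi-label classification (XMC) problem with one label per node. GIANT solves it with XR-Transformer (Zhang et al., 2021), which clusters the labels hierarchically and trains the encoder on increasingly fine clusters.

Chien et al. support this design with two arguments. First, they exhibit a graph on which link prediction fails while neighborhoods are perfectly predictable. Second, they prove that the label embedding used for clustering, called PIFA, separates the classes of a contextual stochastic block model better than the raw features do.

The first argument concerns the unclustered task, while the second suggests that a good clustering makes the clustered task easy. We ask how much the best possible clustering can achieve. If a small encoder predicts all neighborhoods, is there an efficient label tree whose coarse targets a small encoder can also predict?

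The answer is no, and we determine the size of the gap. Fix $k\ge2$ and write

$$\beta_k=\frac{k-1}{2k-1}.$$

Heads are linear throughout, and a tree is *efficient* if its depth times its branching factor is at most $\log^2n$. Our contributions are as follows.

**1.** On $k$-degenerate graphs, the worst-case dimension required by the best efficient tree is $\tilde\Theta(n^{\beta_k})$, although the unclustered task needs only $O(k^2)$ dimensions. For $k=2$, this is a gap of $\tilde\Theta(n^{1/3})$ on graphs of average degree below four.

**2.** On random keyword graphs of degree about $k\Delta$, with $\log n\ll\Delta\le n^{1-1/k}$, the required dimension is $\tilde\Theta(\min\{\Delta,\,n/\Delta^{k/(k-1)}\})$. It is $\Theta(\Delta)$ when $\Delta$ is polynomially smaller than $n^{\beta_k}$. Link prediction is exact on these graphs in dimension $O(\log n)$, so the comparison of Chien et al. can be reversed once labels are clustered.

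**3.** For the same graphs and trees of any shape, we bound the number of classifier evaluations needed to reach a given recall when each label may be stored several times. A construction matches the bound up to logarithmic factors for dimensions between order $\log^2n$ and order $\Delta/\log n$.

All proofs are given in the Appendix.

## 2 Background and related work

**General notation.** The nodes are $[n]=\{1,\dots,n\}$, the adjacency matrix is $\mathbf A$, and $|\mathbf A|$ is its number of ones. The neighborhood of $i$ is $N(i)$. A graph is $k$-degenerate if its nodes can be ordered so that each has at most $k$ earlier neighbors. The notation $\tilde O,\tilde\Theta$ hides powers of $\log n$. Constants may depend on $k$ and on other parameters declared fixed. We take $n$ sufficiently large, and "w.h.p." means with probability $1-o(1)$.

**Dimension of flat prediction.** The least dimension in which inner products realize a sign matrix is its sign-rank. Alon et al. (1985) introduced the counting method for sign-rank lower bounds, and the polynomial construction that realizes sparse rows. Chanpuriya et al. (2023) showed that bounded arboricity gives bounded dimension. Recent work studies the dimension needed for retrieval (Weller et al., 2025; Bangachev et al., 2026) and for reachability in hierarchies (Gokhale et al., 2026). In these works the matrix to be represented is given. Here the learner chooses the tree, and therefore chooses the matrix.

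**Label trees.** The closest earlier work is by Daniely et al. (2012). For multiclass problems with fixed features, they show that a tree with randomly assigned leaves has large error when there are many more classes than dimensions. They also lower-bound the dimension of a single feature map under which trees can express all linear multiclass predictors. We borrow their strategy of combining a count of hypotheses with a union bound. We know of no published lower bound for multi-label trees in which both the tree and the encoder may be chosen after seeing the instance. Storing a label more than once is used in tree ensembles (Prabhu et al., 2018) and overlapping clusterings (Liu et al., 2021).

**Search structures.** The exponent $1-1/k$ is familiar from $k$-d trees (Bentley, 1975) and from lower bounds for non-replicating range indexes (Kanth & Singh, 1999). Our construction for keyword graphs is a tree of this kind, with encoder dimension in the role of disk block size. Our lower bound must also handle learned routing rules that have no geometric relation to the keywords. Its covering argument is in the spirit of the counting bound for approximate membership (Carter et al., 1978). The ordering used for degenerate graphs is inspired by orderings of low crossing number (Chazelle & Welzl, 1989).

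## 3 Methods

**Multi-scale targets.** A *label tree* is a rooted tree whose leaves are in bijection with the nodes. We say "node" for the graph and "vertex" for the tree. Let $B$ be the largest number of children of a vertex, $h$ the depth, and $L(v)$ the set of labels below $v$. XR-Transformer uses the max-pooled targets

$$\mathbf Y_{iv}=\mathbb 1[N(i)\cap L(v)\neq\emptyset].$$

A *model of dimension $d$* consists of encodings $\Phi_i\in\mathbb R^d$ and heads $\mathbf w_v\in\mathbb R^d$. It predicts

$$\hat{\mathbf Y}_{iv}=\mathbb 1[\langle\mathbf w_v,\Phi_i\rangle>0].$$

It *fits* the tree if $\hat{\mathbf Y}_{iv}=\mathbf Y_{iv}$ for all $i$ and all non-root $v$. The *flat* task is the tree of depth one.

**Definition 3.1.** A label tree is *efficient* if $Bh\le\log^2n$. The *multi-scale dimension* $\operatorname{msd}(G)$ is the least dimension of a model that fits some efficient label tree for $G$.

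The encodings are unrestricted, so our lower bounds apply to every encoder architecture. GIANT re-tunes its encoder at each level. Concatenating these encoders gives one model of dimension $hd$, so the lower bounds apply to that setting with the loss of a factor $h$.

The dimension counts every coordinate seen by the heads. During fine-tuning this is the dimension of the dense encoder. The final ranker of XR-Transformer also sees a TF-IDF vector and has much larger dimension.

**Searches.** Training and inference examine only part of the tree. The next definition covers both. It also allows *$\kappa$-fold trees*, in which each node labels at most $\kappa$ leaves.

**Definition 3.2.** A *search* assigns to each node $i$ a set $U_i$ of internal vertices that contains the root and is closed under taking parents. Node $i$ *opens* the vertices in $U_i$ and *scores* their children.

- The *work* is the average number of vertices scored by a node.
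- The *recall* is the fraction of pairs $(i,\ell)$ with $\mathbf A_{i\ell}=1$ for which $i$ scores a leaf labelled $\ell$.
- An *error* of a model is a pair $(i,v)$ such that $v$ is internal, $i$ scores $v$, and $\hat{\mathbf Y}_{iv}\ne\mathbb 1[v\in U_i]$.

Predictions at leaves never count as errors. This matches GIANT, which stops fine-tuning above the leaves.

A model's *own search* opens a scored internal vertex exactly when the prediction there is positive, so the model makes no errors on it. A beam search that ranks the candidates at each depth by linear score, with ties broken in a fixed order, is the own search of a model of dimension $d+h+1$. One extra coordinate breaks ties, and the others store the thresholds.

The *teacher-forced search* opens the root and the internal vertices with $\mathbf Y_{iv}=1$. Its recall is one, and node $i$ scores at most

$$Bh\max\{1,|N(i)|\} \tag{1}$$

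vertices. The errors on this search are the misclassified cluster-level training pairs under teacher-forced negative sampling.

**Random keyword graphs.** Each text $T_i$ has $k$ fields. Each field holds an independent uniform word from its own vocabulary of size $m$. We view $T_i$ both as a point of $[m]^k$ and as a set of $k$ out of $km$ words. We set $\mathbf A_{i\ell}=1$ if $T_i\cap T_\ell\neq\emptyset$, including when $i=\ell$. This is a variant of the random intersection graph (Karoński et al., 1999). With $\Delta=n/m$, a typical degree is about $k\Delta$.

**Assumption 3.3.** $k\ge2$ is fixed, $m$ is a power of two, $\Delta=\omega(\log n)$, and $\Delta\le n^{1-1/k}$.

These graphs look favorable for GIANT. Edges are determined by shared words, and changing one word changes only about a $1/k$ fraction of a neighborhood.

## 4 Theoretical analysis

**Flat versus multi-scale prediction.** We first record three upper bounds. The first is essentially due to Chanpuriya et al. (2023).

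**Proposition 4.1.**

(a) *For every $k$-degenerate graph, the flat task can be fitted in dimension $(2k+1)^2+1$.*

(b) *For every keyword graph with $k$ fields, the flat task can be fitted in dimension $3^k$. There are also encodings of dimension $O(k^2\log n)$ with $\mathbf A_{i\ell}=\mathbb 1[\langle\Phi_i,\Phi_\ell\rangle>1/2]$.*

(c) *For every graph, label tree and integer $D\ge1$, some model of dimension $4D$ predicts all targets of all nodes of degree at most $D$.*

The model in (c) simply stores each neighbor list in the encoding. Our main results show that the best clustering may be unable to improve on this.

**Theorem 4.2.** *Fix $k\ge2$. There are $c,C>0$ such that*

$$\frac{c\,n^{\beta_k}}{\log^5n}\ \le\ \max_G\ \operatorname{msd}(G)\ \le\ C\,n^{\beta_k}\log^2n,$$

*where the maximum is over $k$-degenerate graphs on $n$ nodes.*

The hard graphs in Theorem 4.2 have hubs. The next result shows that hubs are not needed.

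**Theorem 4.3.** *Let $G$ be a random keyword graph satisfying Assumption 3.3.*

(a) *Put $\Lambda=\min\{\Delta,\ n/\Delta^{k/(k-1)}\}$. There are $c,C>0$ such that w.h.p.*

$$c\,\Lambda/\log^5n\ \le\ \operatorname{msd}(G)\ \le\ C\Lambda\log^3n.$$

(b) *Fix $\delta>0$ and suppose $\Delta\le n^{\beta_k-\delta}$. There is $c>0$ such that the following holds w.h.p. On every label tree with $Bh\le n^{\delta/2}$, every model of dimension at most $c\Delta$ makes more than $c|\mathbf A|$ teacher-forced errors. On the other hand, every label tree can be fitted in dimension $5k\Delta$. In particular, $\operatorname{msd}(G)=\Theta(\Delta)$.*

The quantity $\Lambda$ peaks at $\Delta=n^{\beta_k}$. With two keywords per node, the flat task needs at most nine dimensions, whereas the multi-scale task can need $\tilde\Theta(n^{1/3})$.

Part (b) shows that the failure is not confined to a few training pairs, since there are $\Omega(1)$ errors per edge. It covers PIFA with balanced $k$-means and every possible replacement for that clustering step.

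**Dimension, recall and work.** One could abandon the pooled targets, use an unbalanced tree, accept lower recall, or store labels several times. The next theorem quantifies these options.

**Theorem 4.4.** *Suppose Assumption 3.3 holds, and fix integers $\kappa\ge1$ and $1\le j\le k$.*

(a) *Let $j\ge2$ and fix $\rho>\kappa(j-1)/k$. There is $c>0$ such that, for any $\lambda=\lambda(n)\in[2,n]$ and $\theta=\log\lambda/\log n$, the following holds w.h.p. Suppose a search on a $\kappa$-fold tree has recall at least $\rho$, and a model of dimension $d\le c\theta\Delta$ makes at most $c\theta|\mathbf A|$ errors on it. Then the work is at least*

$$\frac c\lambda\Big(\frac{\theta n}{d}\Big)^{1-1/j}.$$

(b) *There is $C>0$ such that, for any $d=d(n)\ge C\log^2n$, w.h.p. there are a $\kappa$-fold tree and a model of dimension $d$ whose own search has work*

$$O\Big(\Big(\frac{n\log n}{d}\Big)^{1-1/j}+\Delta\log n\Big)$$

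*and recall at least $\min\{1,\kappa j/k\}-o(1)$. The recall is exactly one if $\kappa j\ge k$.*

Constant recall always costs work $\Omega(\Delta)$. Taking $\lambda=2$ therefore determines the optimal work of a model's own search. For $C\log^2n\le d\le c\Delta/\log n$ and a fixed recall $\rho\le1$ with $\kappa(j-1)/k<\rho<\kappa j/k$, it is

$$\tilde\Theta\big((n/d)^{1-1/j}+\Delta\big).$$

The exponent is thus a step function of the recall. At full recall and in this range of $d$, storing each label $k-1$ times still costs order $\sqrt{n/d}$ up to logarithms. Storing it $k$ times reduces the work to $O(\Delta\log n)$.

*Idea of the lower bound.* A search with little work has few frequently scored vertices. Almost every leaf lies below one of them that is opened by only a small set of words. The encodings of the words and the heads of these few vertices determine all of those small sets. High recall forces many texts to have several of their words in one such set. Random texts cannot be covered in this way using so few parameters.

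# Appendix

## A Conclusions

Clustering the labels can turn a constant-dimensional neighborhood prediction task into one of polynomial dimension, even under the best efficient tree. On keyword graphs, storing each label once per field removes the obstruction to efficient retrieval, whereas improving a single partition does not.

Our bounds are asymptotic and do not contradict the experiments of Chien et al. By Proposition 4.1(c), a 768-dimensional encoder can represent the targets of every node of degree at most 192. We leave open the exact logarithmic factors and the effect on downstream classification. We also do not know whether constant flat dimension is compatible with multi-scale dimension $n^{1/2+\Omega(1)}$.

## B Tools and proof of Proposition 4.1

**Lemma B.1** (Warren, 1968, in the form given by Alon, 1995). *A list of $M$ real polynomials of degree at most two in $p\le M$ variables has at most $(16eM/p)^p$ sign patterns in $\{-,0,+\}^M$.*

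We also use the Johnson–Lindenstrauss lemma for inner products (Arriaga & Vempala, 2006). Given $M\ge2$ vectors and $0<\epsilon<1$, some linear map into dimension $O(\epsilon^{-2}\log M)$ changes each inner product $\langle\mathbf x,\mathbf y\rangle$ among them by at most $\epsilon\|\mathbf x\|\|\mathbf y\|$.

**Lemma B.2.** *Let $\mathbf x_i,\mathbf y_v$ be $n^{O(1)}$ vectors. Suppose all $\langle\mathbf x_i,\mathbf y_v\rangle$ are nonnegative integers and $\|\mathbf x_i\|^2\|\mathbf y_v\|^2\le R$, where $R\ge1$. Then a model of dimension $O(R\log n)$ predicts $\mathbb 1[\langle\mathbf x_i,\mathbf y_v\rangle\ge1]$.*

*Proof.* Project with $\epsilon=1/(3\sqrt R)$, so that each inner product changes by at most $1/3$. Append the coordinate $1$ to each encoding and $-1/2$ to each head. ∎

Models for disjoint sets of tree vertices can be combined by concatenating the encodings and padding the heads with zeros.

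**Lemma B.3.** *Under Assumption 3.3, w.h.p. every word occurs in $(1+o(1))\Delta$ texts. Moreover, for every set of $k'\ge1$ fields, the number of ordered pairs of texts agreeing in at least one of them is $(1+o(1))k'n\Delta$.*

*Proof.* The first claim follows from the Chernoff bound and a union bound over $km$ words, since $\Delta=\omega(\log n)$. Hence $(1+o(1))n\Delta$ pairs agree in any one field. The expected number of pairs agreeing in two given fields is at most $n+n^2/m^2=o(n\Delta)$, because $\Delta,m\to\infty$. Markov's inequality and inclusion–exclusion give the second claim. ∎

In particular, w.h.p. $|\mathbf A|=(1+o(1))kn\Delta$ and the maximum degree is at most $(1+o(1))k\Delta$.

**Proof of Proposition 4.1.**

(a) Let $T_i\subseteq[n]$ be the set of earlier neighbors of $i$, and put $p_i(x)=\prod_{u\in T_i}(x-u)^2$. The nonnegative integer $p_i(\ell)p_\ell(i)$ vanishes exactly when $i$ and $\ell$ are adjacent. Each of its two factors, viewed as a matrix in $(i,\ell)$, has rank at most $2k+1$. The matrix $\frac12-p_i(\ell)p_\ell(i)$ therefore has the required signs and rank at most $(2k+1)^2+1$.

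(b) Use the score $\frac12-\prod_{f=1}^k(T_{if}-T_{\ell f})^2$. It is a linear combination of the $3^k$ monomials of degree at most two in each coordinate of $T_i$. For link prediction, project the bag-of-words vectors with $\epsilon=1/(3k)$.

(c) We assign to each vertex $v$ a center $z_v\in\mathbb R$ and a radius $r_v>0$. Write

$$I_v=(z_v-r_v,\,z_v+r_v)\setminus\{z_v\},\qquad J_v=[z_v-Dr_v,\,z_v+Dr_v].$$

Working from the root, choose the intervals $J$ of the children of $v$ to be pairwise disjoint and contained in $I_v$. For the leaf $v$ labelled $\ell$, choose $x_\ell\in I_v$. Then $x_\ell\in I_v$ whenever $\ell\in L(v)$, and $x_\ell\notin J_v$ otherwise. Hence, if $|N(i)|\le D$,

$$\mathbf Y_{iv}=1\iff\sum_{\ell\in N(i)}\frac{r_v^2}{(z_v-x_\ell)^2}>1.$$

Let $P_i(z)=\prod_{\ell\in N(i)}(z-x_\ell)^2$ and $Q_i(z)=\sum_{\ell\in N(i)}P_i(z)/(z-x_\ell)^2$. Since $P_i(z_v)>0$, the condition is equivalent to $r_v^2Q_i(z_v)-P_i(z_v)>0$. This expression is linear in the $(2D-1)+(2D+1)=4D$ coefficients of $Q_i$ and $P_i$, which we take as $\Phi_i$. ∎

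## C Proof of Theorem 4.4(a)

We first let the words themselves act as queries. A *word search* assigns a set $U_u$, as in Definition 3.2, to each of the $km$ words $u$. A *word model* has one encoding per word and one head per vertex. The *total work* is the number of pairs $(u,v)$ such that $u$ scores $v$. Errors are defined as before.

A leaf labelled $\ell\in[n]$ is *$j$-served* if it is scored by at least $j$ words of $T_\ell$. In the next lemma, the tree may repeat labels and may contain additional unlabelled leaves.

**Lemma C.1.** *Fix $2\le j\le k$ and $0<\eta<1$. There is $c_0>0$ with the following property. Let $T_1,\dots,T_n$ be independent and uniform in $[m]^k$, let $2\le\lambda\le n$, and put $\theta=\log\lambda/\log n$ and $\Delta=n/m$. With probability at least $1-n2^{-\eta n/4}$, the following holds for every tree, word search and word model of dimension $d\le c_0\theta\Delta$.*

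*If there are at most $c_0\theta n$ errors and at least $\eta n$ labels have a $j$-served leaf, then the total work is at least*

$$\frac{c_0}\lambda\,m\Big(\frac{\theta n}d\Big)^{1-1/j}.$$

*Proof.* Set $\epsilon=\eta/32$ and $c_0=\epsilon\,2^{-k-1-2/\eta}$. Fix an integer $1\le d\le c_0\theta\Delta$ and define

$$K=\Big\lfloor\frac{\epsilon\theta n}d\Big\rfloor,\qquad\tau=\frac{2c_0}{\epsilon\lambda}\,mK^{-1/j}.$$

Since $\epsilon\theta n/d\ge\epsilon m/c_0\ge2km$, we have

$$km\le K\le\epsilon n,\qquad K\ge\frac{\epsilon\theta n}{2d},\qquad\tau\le m.$$

Suppose a tree, search and model violate the conclusion. Their total work is then less than

$$\frac{c_0}{\lambda}\,m\Big(\frac{2K}\epsilon\Big)^{1-1/j}\le K\tau.$$

*Step 1: a small cover.* For an internal vertex $v$, let $O(v)$ be the set of words that open it. These sets decrease along every path from the root, and a non-root vertex is scored by exactly the words that open its parent.

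Call a non-root vertex *heavy* if at least $\tau$ words score it. There are at most $K$ heavy vertices. All children of the root are heavy, and the parent of a heavy vertex is either heavy or the root. Define

$$\mathcal O=\{O(v):\ v\text{ is heavy and internal, and }|O(v)|<\tau\}.$$

Consider a leaf that is not heavy, and let $v$ be its lowest heavy ancestor. The child of $v$ on the path to this leaf is not heavy, so $|O(v)|<\tau$. Every word that scores the leaf belongs to $O(v)$.

Say that $\mathcal O$ *covers* $\ell$ if some member of $\mathcal O$ contains at least $j$ words of $T_\ell$. At most $K$ labels have a heavy leaf. Thus $\mathcal O$ covers at least $\eta n-K\ge\eta n/2$ labels.

*Step 2: there are few possible covers.* Let $H$ be the subtree formed by the root and the heavy internal vertices. The collection $\mathcal O$ is determined by three pieces of data.

1. The shape of $H$, with its non-root vertices numbered in depth-first order. A depth-first traversal uses at most $2K$ bits, so there are at most $4^K$ choices.

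2. The $km\times K$ matrix of predictions at these vertices, padded using zero heads. Its $M=kmK$ entries are determined by the signs of quadratic polynomials in $p=d(km+K)\le2dK$ variables. If $p\le M$, then Lemma B.1 and $M/p\le km\le n$ give at most $(16en)^p\le n^{4dK}$ choices. If $p>M$, there are at most $2^M\le n^{4dK}$ choices.

3. The positions of the errors in this matrix. There are at most $(kmK+1)^{c_0\theta n}\le n^{3\epsilon\theta n}$ choices.

Indeed, every word opens the root. For any other $v\in H$, the set $O(v)$ consists of the words that open its parent and whose prediction at $v$, after correcting errors, is positive.

It follows that $\mathcal O$ belongs to a family that does not depend on the texts and has size at most

$$4^K\,n^{4dK}\,n^{3\epsilon\theta n}\le n^{8\epsilon\theta n}=\lambda^{\eta n/4}.$$

Every collection in this family consists of at most $K$ sets, each of size less than $\tau$.

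*Step 3: a fixed cover is unlikely to work.* For a fixed collection in the family, labels are covered independently. Each is covered with probability at most

$$K\binom kj\Big(\frac\tau m\Big)^j\le2^k\Big(\frac{2c_0}{\epsilon\lambda}\Big)^j\le\frac{2^{-2/\eta}}\lambda.$$

The probability of covering at least $\eta n/2$ labels is therefore at most

$$2^n\big(2^{-2/\eta}/\lambda\big)^{\eta n/2}=\lambda^{-\eta n/2}.$$

A union bound over the family gives $\lambda^{-\eta n/4}\le2^{-\eta n/4}$. A further union bound over the at most $n$ values of $d$ completes the proof. ∎

**From words to nodes.** We may assume $\rho\le1$. Put $4\eta=\rho-\kappa(j-1)/k$, take $c_0$ from Lemma C.1, and set $c=c_0\eta/(8k^2)$. Fix texts for which the conclusions of Lemmas B.3 and C.1 hold. Consider any tree, search and model satisfying the hypotheses of the theorem, and let $W$ be the work.

For each word $u$, choose a representative $i(u)$ uniformly among the nodes whose text contains $u$. Give $u$ the encoding and the opened set of $i(u)$. This defines a word model and a word search. Let $\mathsf W$ be the total work, $\mathsf E$ the number of errors, and $\mathsf N$ the number of labels with a $j$-served leaf. All probabilities below refer only to the choice of representatives.

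Each node has $k$ words and represents each of them with probability $(1+o(1))/\Delta$. Consequently,

$$\mathbb E\,\mathsf W\le2kmW,\qquad\mathbb E\,\mathsf E\le\frac{2k}\Delta\,c\theta|\mathbf A|\le4k^2c\theta n.$$

Let $\mathsf S$ count the pairs $(\ell,u)$ such that $u\in T_\ell$ and $u$ scores a leaf labelled $\ell$. For each pair $(i,\ell)$ recalled by the original search, fix a word $u\in T_i\cap T_\ell$. The event $i(u)=i$ causes $(\ell,u)$ to be counted. For fixed $(\ell,u)$, these events are disjoint as $i$ varies. Hence

$$\mathbb E\,\mathsf S\ge(1-o(1))\frac{\rho|\mathbf A|}\Delta=(1-o(1))\rho kn.$$

A label with no $j$-served leaf contributes at most $\kappa(j-1)$ to $\mathsf S$. Any other label contributes at most $k$. Thus $\mathsf S\le\kappa(j-1)n+k\mathsf N$, which gives $\mathbb E\,\mathsf N\ge3\eta n$. Since $\mathsf N\le n$, we obtain $\mathbb P(\mathsf N\ge\eta n)\ge2\eta$.

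By Markov's inequality, each of the events $\mathsf W>4kmW/\eta$ and $\mathsf E>c_0\theta n$ has probability at most $\eta/2$. Some choice of representatives therefore satisfies $\mathsf N\ge\eta n$ and avoids both events. Lemma C.1 holds for all word models simultaneously, so it applies to this choice and yields

$$\frac{4kmW}\eta\ge\frac{c_0}\lambda\,m\Big(\frac{\theta n}d\Big)^{1-1/j}.$$

Since $c\le c_0\eta/(4k)$, this proves the claim. ∎

## D Proof of Theorem 4.4(b)

**The grid tree.** This construction works for any number $k\ge1$ of fields. Let $q\le m$ be a power of two. At level $t=0,\dots,\log_2q$, divide each vocabulary into $2^t$ equal dyadic blocks. A *cell* is a product of $k$ blocks of the same level, one per field.

The cells that contain a text form the upper part of the tree. Below each *bottom cell*, meaning a cell of level $\log_2q$, place a balanced binary tree on its labels. The resulting tree has $B\le2^k$ and $h=O(\log n)$. We use two prediction rules.

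- A cell accepts $i$ if some word of $T_i$ lies in one of its $k$ blocks.
- A vertex $v$ below a bottom cell accepts $i$ if $T_i$ meets $\bigcup_{\ell\in L(v)}T_\ell$.

The second rule equals $\mathbf Y_{iv}$. The first is positive whenever $\mathbf Y_{iv}=1$. Hence the model's own search has recall one.

*Dimension.* For the first rule, let $\mathbf x_i$ indicate the $O(\log n)$ blocks, over all levels, that contain a word of $T_i$. Let $\mathbf y_v$ indicate the $k$ blocks of $v$. Lemma B.2 gives dimension $O(\log^2n)$.

For the second rule, let $s$ be the largest number of distinct texts in a bottom cell. Applying Lemma B.2 to indicator vectors of words gives dimension $O(s\log n)$. By the Chernoff bound and a union bound over at most $n^k$ cells, w.h.p. $s=O(n/q^k+\log n)$. The total dimension is therefore

$$O\Big(\frac{n\log n}{q^k}+\log^2n\Big). \tag{2}$$

If $q=m$, then $s=1$ and the dimension is $O(\log^2n)$.

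*Work.* A node opens at most $k2^{(k-1)t}$ cells of level $t$. Below the bottom cells, it opens only ancestors of its neighbors. By Lemma B.3, the work is $O(q^{k-1}+\Delta\log n)$.

Given $d\ge C\log^2n$, choose the least power of two $q\ge1$ with $q^k\ge C'n\log n/d$, and replace it by $m$ if it exceeds $m$. For sufficiently large constants $C,C'$, the dimension is at most $d/\kappa$. The work is $O((n\log n/d)^{1-1/k}+\Delta\log n)$.

**Several copies.** Choose at most $\kappa$ disjoint groups of at most $j$ fields each, together covering $k'=\min\{k,\kappa j\}$ fields. Build a grid tree for each group using only the fields in that group. Identify the roots and concatenate the models.

The result is a $\kappa$-fold tree with the stated dimension and work. It recalls every pair that agrees in a covered field. By Lemma B.3, its recall is at least $k'/k-o(1)$, and it is exactly one if $k'=k$. ∎

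## E Proof of Theorem 4.3

By (1) and Lemma B.3, the teacher-forced search has work at most $2kBh\Delta$. For both lower bounds we apply Theorem 4.4(a) with $\kappa=1$, $j=k$ and $\rho=1$. Denote its constant by $c_1\le1$.

**(a) Lower bound.** Take $\lambda=2$, so that $\theta=\log2/\log n$. A model that fits an efficient tree makes no teacher-forced errors. Its dimension therefore satisfies either $d>c_1\theta\Delta$ or

$$2k\Delta\log^2n\ge\frac{c_1}2\Big(\frac{\theta n}d\Big)^{(k-1)/k}.$$

Since $k/(k-1)\le2$, both alternatives imply $d=\Omega(\Lambda/\log^5n)$.

**(a) Upper bound.** Proposition 4.1(c), applied to a balanced binary tree, gives $\operatorname{msd}(G)\le5k\Delta$.

For the other term of $\Lambda$, use the grid tree with $q$ the largest power of two satisfying $q^{k-1}\le\Delta/(3\log n)$. Assumption 3.3 ensures that $1\le q\le m$.

Fix a bottom cell and a word in one of its blocks. A random text lies in that cell and contains that word with probability $1/(mq^{k-1})$. The probability that no text does so is at most $\exp(-\Delta/q^{k-1})\le n^{-3}$. There are $kmq^{k-1}\le kn$ such pairs of a cell and a word.

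Thus w.h.p. every word in every block of a bottom cell occurs in a text of that cell. The same then holds for every higher cell, because each word in one of its blocks lies in a block of a bottom subcell. On this event, the first prediction rule also equals $\mathbf Y$, so the model fits the tree. By (2) and $n/\Delta^{k/(k-1)}\ge1$, its dimension is $O(n\Delta^{-k/(k-1)}\log^3n)$.

**(b)** Take $\lambda=n^{\delta/2}$, so that $\theta=\delta/2$, and put $c=c_1\theta$. Suppose a model of dimension $d\le c\Delta$ makes at most $c|\mathbf A|$ teacher-forced errors. Then $\theta n/d\ge n/\Delta$, so Theorem 4.4(a) gives work at least

$$c_1n^{-\delta/2}\Big(\frac n\Delta\Big)^{1-1/k}=c_1n^{-\delta/2}\,\Delta\Big(\frac{n^{\beta_k}}\Delta\Big)^{2-1/k}\ge c_1n^\delta\Delta.$$

For large $n$, this contradicts the upper bound $2kn^{\delta/2}\Delta$. The claim about dimension $5k\Delta$ follows from Proposition 4.1(c) and Lemma B.3. ∎

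## F Proof of Theorem 4.2

**Lower bound.** Put $n'=\lfloor n/2\rfloor$, and choose $m$ so that $\Delta=n'/m=\Theta(n^{\beta_k})$. Fix $n'$ texts satisfying the conclusion of Lemma C.1 with $j=k$, $\eta=1/2$ and $\lambda=2$. Here $\theta=\log2/\log n'$.

Form a graph with one node per text and one node per word, joining each text to its $k$ words. Add isolated nodes to reach $n$ nodes. Listing the words first shows that this graph is $k$-degenerate.

Suppose a model of dimension $d$ fits an efficient tree. Restrict the model and the teacher-forced search to the word nodes, and treat the leaves of non-text nodes as unlabelled. This word search has no errors, and the leaf of every text is $k$-served. By (1), its total work is at most $(kn'+km)\log^2n\le2km\Delta\log^2n$.

Lemma C.1 implies that either $d>c_0\theta\Delta$ or

$$d=\Omega\Big(\frac{\theta n}{(\Delta\log^2n)^{k/(k-1)}}\Big).$$

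Since $1-\beta_k\,k/(k-1)=\beta_k$, both alternatives give $d=\Omega(n^{\beta_k}/\log^5n)$.

**Upper bound.** Let $G$ be $k$-degenerate, and let $T_\ell$ be the set of at most $k$ earlier neighbors of $\ell$. Then

$$N(i)=T_i\cup\{\ell:i\in T_\ell\}.$$

Put $R=\lceil n^{\beta_k}\rceil$. Call $i$ a *hub* if it belongs to more than $R$ of the sets $T_\ell$. There are at most $kn/R$ hubs. Divide them into at most $q=\lceil kn/R^2\rceil=O(n^{1/(2k-1)})$ blocks of size at most $R$.

The *type* of a node $\ell$ is the set of blocks that meet $T_\ell$. A type has at most $k$ blocks, so a given block belongs to at most

$$\sum_{t=0}^{k-1}\binom{q-1}t\le q^{k-1}=O(R)$$

types. Order the nodes so that each type occupies an interval. Build a balanced binary tree on this order, of depth $h=\lceil\log_2n\rceil$. This tree is efficient. Call a vertex *pure* if all its labels have the same type.

Let $\mathbf Y'_{iv}=1$ if $i$ is a hub, $v$ is pure, and $i\in T_\ell$ for some $\ell\in L(v)$. Set all other entries of $\mathbf Y'$ to zero, and put $\mathbf Y''=\mathbf Y-\mathbf Y'$. Both matrices have entries in $\{0,1\}$.

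Every column of $\mathbf Y'$ has at most $kR$ ones, because those ones lie in the blocks of a single type.

Now fix a row $i$ of $\mathbf Y''$ and a depth in the tree. The clusters at this depth are disjoint intervals, and the ones in the row arise in three ways.

- At most $k$ clusters meet $T_i$.
- If $i$ is not a hub, at most $R$ clusters contain a label $\ell$ with $i\in T_\ell$.
- If $i$ is a hub, any remaining cluster is not pure and meets the interval of a type containing the block of $i$. It is not contained in that interval, so it contains one of the interval's endpoints. There are at most $2q^{k-1}$ such clusters.

Hence every row of $\mathbf Y''$ has $O(Rh)$ ones. With $\mathbf e_i$ and $\mathbf e_v$ denoting standard basis vectors, define

$$\mathbf x_i=\big(\mathbf e_i,\ R^{-1/2}\,\mathbf Y''_{i,:}\big),\qquad\mathbf y_v=\big(\mathbf Y'_{:,v},\ R^{1/2}\,\mathbf e_v\big).$$

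Then $\langle\mathbf x_i,\mathbf y_v\rangle=\mathbf Y_{iv}$, while $\|\mathbf x_i\|^2=O(h)$ and $\|\mathbf y_v\|^2=O(R)$. Lemma B.2 gives a fitting model of dimension $O(Rh\log n)=O(n^{\beta_k}\log^2n)$. ∎
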